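# HALPERN TYPE ITERATIONS FOR STRONGLY QUASI-NONEXPANSIVE SEQUENCES WITH LONG WAITING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a strong convergence theorem for the Halpern iteration of a strongly quasi-nonexpansive sequence in a Hilbert space. The sequence need only split into finitely many demiclosed subsequences. The waiting time for each subsequence may be unbounded, subject to a growth condition that comes from a displacement inequality. The case of one subsequence is the theorem of Khatibzadeh and Ranjbar. For $\alpha_n=1/(n+1)$ and operators with a common fixed point, we allow waiting times $o(n)$ for three metric projections, $o(n/\log n)$ for four projections or three proximal mappings, and $O(n^\beta)$, with an explicit $\beta>1/2$, for any finite number of either. The first bound is necessary. The second cannot be replaced by a nondecreasing bound whose ratio to $n/\log n$ is unbounded.

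*Mathematics Subject Classification*: 47H09, 47H10, 47H05, 47J25.

*Key words and phrases*: Halpern iteration, Strongly quasi-nonexpansive sequence, Waiting time, Proximal mapping, Metric projection.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, $P_D$ is the metric projection onto $D$, and $F(T)$ is the fixed point set of $T$. A mapping $T:C\to C$ is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for $x\in C$, $q\in F(T)$. In that case $F(T)$ is closed and convex.

A sequence $(T_n)$ of such mappings is a *strongly quasi-nonexpansive sequence* if $S=\bigcap_nF(T_n)\ne\emptyset$ and $y_n-T_ny_n\to0$ for all bounded $(y_n)\subset C$ and $q\in S$ with $\|y_n-q\|-\|T_ny_n-q\|\to0$. This implication also holds along subsequences, as one sees by filling the missing terms with $q$.

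We consider the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n,\qquad u,x_1\in C,\tag{1.1}$$

where always $\alpha_n\in(0,1)$ and $\sum_n\alpha_n=\infty$. For one nonexpansive mapping it goes back to Halpern [9] and Wittmann [16]. Saejung [14] showed that for a strongly nonexpansive mapping the only further condition needed on the parameters is $\alpha_n\to0$.

Call $(T_n)_{n\in N}$ *demiclosed* if

$$n_j\in N,\quad n_j\uparrow\infty,\quad y_j\rightharpoonup y,\quad y_j-T_{n_j}y_j\to0\quad\Longrightarrow\quad y\in\bigcap_{n\in N}F(T_n).\tag{1.2}$$

Khatibzadeh and Ranjbar [12, Theorem 3.1] proved that $x_n\to P_Su$ if $\alpha_n\to0$ and the whole sequence $(T_n)$ is strongly quasi-nonexpansive and demiclosed. Later work treats Hadamard spaces [11], strongly nonexpansive sequences in Banach spaces [1], and rates under error bounds [3].

Demiclosedness of the whole sequence already fails for two different projections used in turn. Cyclic orders were treated by Bauschke [4], and almost cyclic and intermittent orders by Cegielski [6] and by Cegielski, Reich and Zalas [7]. In these results, which are the closest known to us, every constraint is revisited within a bounded number of steps.

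Here we divide $\mathbb N$ into $m$ classes and require (1.2) only on each class. A nondecreasing sequence of integers $(\ell_n)$ is a *waiting bound* if every interval $[n,n+\ell_n)$ meets every class. For firmly quasi-nonexpansive mappings and $\alpha_n=1/(n+1)$, estimating the length of the orbit by the Cauchy–Schwarz inequality leads to the requirement $\ell_n=o(\sqrt n)$.

We get past this square root in two steps. Theorem 3.1 shows that only products involving at most $m-2$ classes have to be estimated. Lemma 2.2 shows that products of projections or proximal mappings move points much less than the Cauchy–Schwarz inequality predicts. For $\alpha_n=1/(n+1)$ and $S\neq\emptyset$, the following waiting bounds give $x_n\to P_Su$, with no regularity assumption on the fixed point sets.

| Operators | Waiting bound |
|---|---|
| strongly quasi-nonexpansive sequence with two demiclosed classes; three projections | $o(n)$ |
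| three proximal mappings; four projections | $o(n/\log n)$ |
| $m\ge4$ proximal mappings | $O(n^\beta)$, $\beta<\frac{m-2}{2m-5}$ |
| $m\ge5$ projections | $O(n^\beta)$, $\beta<\frac{m-2}{2m-6}$ |

The first row is optimal, and the order $n/\log n$ in the second is optimal. We do not decide the borderline case $\ell_n\asymp n/\log n$, and we do not claim that the last two exponents are best possible.

Section 2 contains the displacement inequalities and a lemma on real sequences. The main theorem is proved in Section 3. Sections 4 and 5 apply it to proximal point methods and convex feasibility. Section 6 shows that the logarithm is needed.

## 2. SOME LEMMAS

We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if also $b\lesssim a$. For $0\le s\le1$ and $L\ge1$, set

$$K_s(L)=L^{1-s}\big(\log(eL)\big)^s .$$

This function is nondecreasing, $1\le K_s(L)\le L$, and $K_s(2L)\le2K_s(L)$.

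A *chain* consists of points $y_0,\dots,y_L\in H$, a color for each step $d_n=y_{n+1}-y_n$, and numbers $e_n\ge\|d_n\|^2$. Its *energy* is $E=\sum_ne_n$. We use two types of chain.

- **(A)** $\langle d_n,y_n-y_{n'}\rangle\le e_n+e_{n'}$ whenever the steps $n,n'$ have the same color.
- **(P)** Each color $i$ has a closed convex set $D_i$, the steps of color $i$ satisfy $y_{n+1}=P_{D_i}y_n$, and $e_n=\|d_n\|^2$.

Every chain satisfies

$$\|y_b-y_a\|^2=\sum_{n=a}^{b-1}\big(2\langle d_n,y_n-y_a\rangle+\|d_n\|^2\big).\tag{2.1}$$

In type (P), the variational inequality for projections gives, for a step of color $i$,

$$\langle d_n,y_n-y\rangle\le\|d_n\|\operatorname{dist}(y,D_i),\qquad y\in H.\tag{2.2}$$

Bounds for $\|y_L-y_0\|^2/E$ are known for quasi-periodic products of linear projections [15] and for linear projections in finite dimensions [13]. The idea of comparing with a short step, used next, comes from Sakai [15].

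**Lemma 2.1.** *A chain of type* (A) *with one color, or of type* (P) *with two colors, satisfies $\|y_L-y_0\|^2\lesssim E\log(eL)$.*

*Proof.* In type (A), (2.1) gives $\|y_b-y_a\|^2\le\sum_{n=a}^{b-1}(3e_n+2e_a)$. Divide the chain into stages, starting from $a=0$.

If $e_a>E/L$, end the stage at the first $b>a$ with $e_b\le e_a/2$, or at $b=L$ if there is none. Then $\|y_b-y_a\|^2\le7\sum_{n=a}^{b-1}e_n$. If $e_a\le E/L$, take $b=L$, so that $\|y_L-y_a\|^2\le5E$. There are at most $2+\log_2L$ stages, and the Cauchy–Schwarz inequality gives the claim.

In type (P), delete the steps that repeat the preceding color, since they vanish. For $n'\ge1$, the point $y_{n'}$ is now within $\|d_{n'}\|$ of both sets. By (2.2), the chain after its first step is of type (A) with one color. ∎

**Lemma 2.2.** *For a chain with at most $r$ colors,*

$$\|y_L-y_0\|^2\lesssim\begin{cases}K_{1/r}(L)\,E&\text{in type (A)},\ r\ge1,\\ K_{2/r}(L)\,E&\text{in type (P)},\ r\ge2.\end{cases}$$

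*The constants depend only on $r$.*

*Proof.* Put $\nu=1$ in type (A) and $\nu=2$ in type (P). Lemma 2.1 is the case $r=\nu$. Let $r>\nu$, and assume the result for $r-1$. Set

$$\xi=\frac{\log(eL)}L,\qquad b=L\xi^{1/r}\in[1,L],\qquad Q=\frac Lb,\qquad K'=K_{\nu/(r-1)}(b).$$

Since $\log(eb)/b\le\xi^{1-1/r}$, we have $K'\le b\,\xi^{\nu/r}$.

Cut the chain successively into longest pieces of length at most $b$ and energy at most $E/Q$. A step whose energy exceeds $E/Q$ forms a piece by itself. The union of two consecutive pieces violates one of the two bounds, so there are at most $4Q+1$ pieces.

Let $a$ be the first index of the first piece containing all $r$ colors, and put $a=L$ if there is no such piece. The induction hypothesis applies to all earlier pieces. By the Cauchy–Schwarz inequality,

$$\|y_a-y_0\|^2\lesssim QK'E\le L\xi^{\nu/r}E=K_{\nu/r}(L)E.$$

Suppose $a<L$, and let $n_i$ be the first step of color $i$ in the piece starting at $a$. This piece is not a single step, so $e_{n_i}\le E/Q$. The steps in $[a,n_i)$ omit color $i$, so

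$$\|y_{n_i}-y_a\|\lesssim\delta:=(K'E/Q)^{1/2}.$$

Also $\sum_n\|d_n\|\le(LE)^{1/2}$, and $\delta(LE)^{1/2}=(bK')^{1/2}E$.

In type (A), a step $n$ of color $i$ satisfies

$$\langle d_n,y_n-y_a\rangle\le e_n+e_{n_i}+\|d_n\|\,\|y_{n_i}-y_a\|.$$

Hence (2.1) yields

$$\|y_L-y_a\|^2\lesssim E+bE+(bK')^{1/2}E\lesssim bE=K_{1/r}(L)E.$$

In type (P), $\operatorname{dist}(y_a,D_i)\le\|y_{n_i+1}-y_a\|\lesssim\delta$. By (2.1) and (2.2),

$$\|y_L-y_a\|^2\lesssim E+(bK')^{1/2}E\lesssim b\,\xi^{1/r}E=K_{2/r}(L)E.\qquad∎$$

Now let $1=n_1<n_2<\cdots$ be integers, and put

$$I_k=[n_k,n_{k+1}),\qquad a_k=\sum_{n\in I_k}\alpha_n,\qquad\Pi_k=\prod_{n<n_k}(1-\alpha_n)^{-1}.$$

Then $\Pi_k\uparrow\infty$. Call $B\subset\mathbb N$ *null* if

$$\sum_{k\in B,\ k\le J}(\Pi_{k+1}-\Pi_k)=o(\Pi_{J+1})\qquad(J\to\infty).$$

Finite sets, subsets of null sets and finite unions of null sets are null.

**Lemma 2.3.** *Assume $a_k\to0$.*

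(1) *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n$, with $(t_n)$ bounded. If $\{k:\max_{n\in I_k}t_n>\varepsilon\}$ is null for every $\varepsilon>0$, then $s_n\to0$.*

(2) *Let $0\le E_k\le\psi_k-\psi_{k+1}+Ma_k$, with $(\psi_k)$ bounded. If $\lambda_k\ge0$ and $\lambda_ka_k\to0$, then $\{k:\lambda_kE_k>\delta\}$ is null for every $\delta>0$.*

*Proof.* (1) Iterating over $I_k$ gives

$$\Pi_{k+1}s_{n_{k+1}}\le\Pi_ks_{n_k}+(\Pi_{k+1}-\Pi_k)\max_{n\in I_k}t_n.$$

Summation shows that $s_{n_k}\to0$. For $n\in I_k$ we have $s_n\le s_{n_k}+O(a_k)$.

(2) We have $\Pi_{k+1}a_k\lesssim\Pi_{k+1}-\Pi_k\le\Pi_{k+1}a_k$. Summation by parts therefore gives $\sum_{k\le J}\Pi_{k+1}E_k=O(\Pi_{J+1})$. If $\lambda_kE_k>\delta$, then

$$\Pi_{k+1}-\Pi_k\le\delta^{-1}(\lambda_ka_k)\,\Pi_{k+1}E_k.$$

Since $\lambda_ka_k\to0$, the assertion follows. ∎

## 3. CONVERGENCE RESULTS FOR A STRONGLY QUASI-NONEXPANSIVE SEQUENCE

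Fix a partition $\mathbb N=N_1\cup\dots\cup N_m$ into *classes*. The intervals $I_k$ are called *rounds* if each of them meets every class. Put

$$F_i=\bigcap_{n\in N_i}F(T_n),\qquad L_k=n_{k+2}-n_k,\qquad\Delta_n(x,q)=\|x-q\|^2-\|T_nx-q\|^2.$$

A nondecreasing function $K:\mathbb N\to[1,\infty)$ is a *displacement bound* if there is $w\in S$ such that, for each bounded $B\subset C$,

$$\|y_{n'}-y_n\|^2\lesssim K(n'-n)\sum_{j=n}^{n'-1}\big(\Delta_j(y_j,w)+\|y_{j+1}-T_jy_j\|\big)\tag{3.1}$$

whenever $n<n'$, $y_n,\dots,y_{n'}\in B$, and $[n,n')$ **meets at most $m-2$ classes**. The constant may depend on $B$. For $m\le2$ the condition is empty, and we take $K\equiv1$.

**Theorem 3.1.** *Let $(T_n)$ be a strongly quasi-nonexpansive sequence of selfmappings of $C$ such that $(T_n)_{n\in N_i}$ is demiclosed for $i=1,\dots,m$. Let $K$ be a displacement bound, and suppose that there are rounds with*

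$$a_kK(L_k)\to0.\tag{3.2}$$

*Then the sequence* (1.1) *converges strongly to $z=P_Su$ for all $u,x_1\in C$.*

*Proof.* By induction, $\|x_n-z\|\le\max\{\|u-z\|,\|x_1-z\|\}$. Thus $\|x_{n+1}-T_nx_n\|\lesssim\alpha_n$, and for each fixed $q\in C$,

$$\|x_{n+1}-q\|^2=\|x_n-q\|^2-\Delta_n(x_n,q)+O(\alpha_n).\tag{3.3}$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\langle u-z,x_{n+1}-z\rangle.$$

Suppose that $x_n\not\to z$. By Lemma 2.3(1), there are $\varepsilon>0$, a set $B$ that is not null, and indices $\nu_k\in(n_k,n_{k+1}]$ such that

$$\langle u-z,x_{\nu_k}-z\rangle>\varepsilon\qquad(k\in B).\tag{3.4}$$

*Step 1: rounds with little loss.* For $q\in S$, put

$$E_k(q)=\sum_{n\in I_k\cup I_{k+1}}\big(\Delta_n(x_n,q)+\alpha_n\big),\qquad s_k=\|x_{n_k}-q\|^2.$$

By (3.3), for some $M$ depending on $q$,

$$E_k(q)\le s_k-s_{k+2}+M(a_k+a_{k+1})=\psi_k-\psi_{k+1}+2Ma_k,$$

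where $\psi_k=s_k+s_{k+1}-Ma_k$. Choose an ultrafilter $\mathcal U$ on $\mathbb N$ containing $B$ and the complement of every null set. Lemma 2.3(2) and (3.2) imply

$$\lim_{\mathcal U}K(L_k)E_k(q)=0\qquad\text{for every }q\in S.\tag{3.5}$$

*Step 2: weak limits.* A *time* is a sequence $\tau=(\tau_k)$ of integers with $n_k\le\tau_k\le n_{k+2}$. Let $\bar x(\tau)$ be the weak limit of $x_{\tau_k}$ along $\mathcal U$. Statements about times are required to hold for a set of $k$ belonging to $\mathcal U$. For times $\tau\le\tau'$ we have the following facts.

(a) If $\tau_k<n_{k+2}$ and $\tau_k\in N_i$, then $\bar x(\tau+1)=\bar x(\tau)\in F_i$.

Indeed, $\Delta_{\tau_k}(x_{\tau_k},z)\to0$ along $\mathcal U$. Since $(T_n)$ is strongly quasi-nonexpansive, $x_{\tau_k}-T_{\tau_k}x_{\tau_k}\to0$ along $\mathcal U$, which gives the equality. The weak topology is metrizable on bounded subsets of the closed span of $(x_n)$. So we can pass to an ordinary subsequence with the same limits and apply (1.2).

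(b) If $[\tau_k,\tau'_k)$ meets at most $m-2$ classes, then $\bar x(\tau)=\bar x(\tau')$. This follows from (3.1) and (3.5).

(c) If $q\in F_i$ for every class $N_i$ met by $[\tau_k,\tau_k')$, then

$$\langle\bar x(\tau')-\bar x(\tau),q-z\rangle\ge0,$$

with equality when $q\in S$.

Indeed, (3.3) and (3.5) give $\|x_{\tau'_k}-q\|^2\le\|x_{\tau_k}-q\|^2+o(1)$ along $\mathcal U$, with equality when $q\in S$. Subtract the equality for $z$.

*Step 3: the last two classes.* This step adapts the argument of Dye and Reich [8] for unrestricted products of three projections. Let $\nu'_k$ be the least index such that $[\nu_k,\nu'_k]$ meets every class. Then $\nu'_k<n_{k+2}$. For some $j$ and a set of $k$ in $\mathcal U$, we have $\nu'_k\in N_j$, and $[\nu_k,\nu'_k)$ meets exactly the other $m-1$ classes. Put $p=\bar x(\nu)$ and $p'=\bar x(\nu')$. By (a), $p'\in F_j$.

Fix $i\ne j$, and let $\tau_k$ and $\tau'_k$ be the first and last elements of $N_i$ in $[\nu_k,\nu'_k)$. Each of the intervals $[\nu_k,\tau_k)$ and $[\tau'_k+1,\nu'_k)$ misses $N_i$ and $N_j$. By (a) and (b),

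$$p=\bar x(\tau)\in F_i,\qquad p'=\bar x(\tau'+1)\in F_i.$$

Thus $p'\in S$ and $p\in\bigcap_{i\ne j}F_i$. Applying (c) with $q=p$ and with $q=p'$, we obtain

$$\langle p'-p,p-z\rangle\ge0,\qquad\langle p'-p,p'-z\rangle=0.$$

Hence $\|p'-p\|^2\le0$, so $p\in S$. Therefore $\langle u-z,p-z\rangle\le0$, contrary to (3.4). ∎

**Remark 3.1.** For $m=1$ and $I_k=\{k\}$, condition (3.2) reads $\alpha_k\to0$, and we recover [12, Theorem 3.1]. For $m=2$ the condition is just $a_k\to0$.

The requirement $a_k\to0$ cannot be weakened for any partition.

**Proposition 3.2.** *Let $\alpha_n\to0$. Suppose that* (1.1) *converges to $P_Su$ whenever $H=\mathbb R$ and $T_n=P_{D_i}$ for $n\in N_i$, where the $D_i$ are closed intervals with a common point. Then there are rounds with $a_k\to0$.*

*Proof.* Fix $i$. Take $D_i=\{0\}$, all other sets equal to $\mathbb R$, and $u=x_1=1$. If $[n,n')$ misses $N_i$, then

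$$x_{n'}\ge1-\exp\Big(-\sum_{j=n}^{n'-1}\alpha_j\Big).$$

Since $x_n\to0$, the class $N_i$ is infinite and the sums of $\alpha_j$ over its gaps tend to zero. Choose each round as short as possible. Without its last element it misses some class, so $a_k\to0$. ∎

The next result supplies displacement bounds.

**Proposition 3.3.** *Let $m\ge3$, $w\in S$ and $\kappa>0$. Suppose that for all $n$ and $x\in C$,*

$$\|x-T_nx\|^2\le\kappa\,\Delta_n(x,w).\tag{3.6}$$

*Then $K_0(L)=L$ is a displacement bound. If in addition*

$$\langle x-T_nx,y-x\rangle\le\kappa\,\Delta_{n'}(y,w)\tag{3.7}$$

*for all $x,y\in C$ and all $n,n'$ in the same class, then $K_{1/(m-2)}$ is a displacement bound.*

*Proof.* For points as in (3.1), let $e_j$ be a sufficiently large multiple of $\Delta_j(y_j,w)+\|y_{j+1}-T_jy_j\|$. Boundedness and (3.6) give $\|y_{j+1}-y_j\|^2\le e_j$. The first assertion now follows from the Cauchy–Schwarz inequality.

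Under (3.7), for $j,j'$ in the same class,

$$\langle y_{j+1}-y_j,y_j-y_{j'}\rangle\le\kappa\Delta_{j'}(y_{j'},w)+\|y_{j+1}-T_jy_j\|\,\|y_j-y_{j'}\|\le e_{j'}+e_j.$$

So the points form a chain of type (A) with at most $m-2$ colors, and Lemma 2.2 applies. ∎

**Proposition 3.4.** *Let $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, and let $K\equiv1$ or $K=K_s$. If $(\ell_n)$ is a waiting bound and $\alpha_n\ell_nK(\ell_n)\to0$, then there are rounds satisfying* (3.2).

*Proof.* Put $n_{k+1}=n_k+\ell_{n_k}$. Since $\ell_n=o(n)$, we have $\alpha_{n_k}\lesssim\alpha_{n_{k+1}}$. Hence $a_k\lesssim\alpha_{n_{k+1}}\ell_{n_{k+1}}$. Moreover $K(L_k)\le K(2\ell_{n_{k+1}})\le2K(\ell_{n_{k+1}})$. ∎

## 4. PROXIMAL POINT METHODS

A monotone operator $A$ is *angle bounded* (see [2]) if, for some $\kappa_0>0$,

$$\langle a^*-b^*,c-a\rangle\le\kappa_0\langle c^*-b^*,c-b\rangle$$

for all $(a,a^*),(b,b^*),(c,c^*)$ in its graph. By cyclic monotonicity, the subdifferential of a proper lower semicontinuous convex function $\varphi$ has this property with $\kappa_0=1$. Its resolvent $J^{\partial\varphi}_\lambda=(I+\lambda\partial\varphi)^{-1}$ is the proximal mapping of $\lambda\varphi$.

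**Theorem 4.1.** *Let $A_1,\dots,A_m$, $m\ge3$, be angle bounded maximal monotone operators on $H$ with $S=\bigcap_iA_i^{-1}(0)\ne\emptyset$. Put*

$$T_n=(1-\beta_n)I+\beta_nJ^{A_i}_{\lambda_n}\qquad(n\in N_i),$$

*where $(\lambda_n)$ lies in a compact subset of $(0,\infty)$ and $(\beta_n)$ in a compact subset of $(0,2)$. If there are rounds with $a_kK_{1/(m-2)}(L_k)\to0$, then* (1.1) *converges strongly to $P_Su$.*

*Proof.* Let $n\in N_i$, $w\in A_i^{-1}(0)$ and $a=J_{\lambda_n}^{A_i}x$. Then

$$\Delta_n(x,w)=\beta_n(2-\beta_n)\|x-a\|^2+2\beta_n\langle x-a,a-w\rangle,\tag{4.1}$$

and both terms are nonnegative. Thus $T_n$ is quasi-nonexpansive and (3.6) holds for every $w\in S$. In particular, $(T_n)$ is a strongly quasi-nonexpansive sequence. Each class is demiclosed, because $(x-a)/\lambda_n\in A_ia$ and the graph of $A_i$ is sequentially weak-strong closed.

Let also $n'\in N_i$ and $c=J_{\lambda_{n'}}^{A_i}y$. Angle boundedness with $(b,b^*)=(w,0)$ gives

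$$\begin{aligned}\langle x-a,y-x\rangle&=\langle x-a,c-a\rangle+\langle x-a,y-c\rangle-\|x-a\|^2\\&\le\kappa_0\frac{\lambda_n}{\lambda_{n'}}\langle y-c,c-w\rangle+\frac14\|y-c\|^2.\end{aligned}$$

By (4.1), the right side is at most a constant times $\Delta_{n'}(y,w)$. This proves (3.7). Apply Proposition 3.3 and Theorem 3.1. ∎

## 5. CONVEX FEASIBILITY

For metric projections the bound improves further.

**Theorem 5.1.** *Let $D_1,\dots,D_m\subset H$ be closed convex sets with $S=\bigcap_iD_i\ne\emptyset$, and let $T_n=P_{D_i}$ for $n\in N_i$. Put $K\equiv1$ if $m\le3$, and $K=K_{2/(m-2)}$ if $m\ge4$. If there are rounds with $a_kK(L_k)\to0$, then* (1.1) *converges strongly to $P_Su$.*

*Proof.* Projections are firmly nonexpansive, so $(T_n)$ is a strongly quasi-nonexpansive sequence with demiclosed classes. It remains to verify (3.1).

Given the points $y_j$, put $\eta=\sum_j\|y_{j+1}-T_jy_j\|$, and define $\tilde y_n=y_n$ and $\tilde y_{j+1}=T_j\tilde y_j$. The points $\tilde y_j$ stay in a bounded set, and $\|\tilde y_{n'}-y_{n'}\|\le\eta$ by nonexpansiveness. Hence $\|\tilde y_{n'}-y_{n'}\|^2\lesssim\eta$, and for $w\in S$,

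$$\sum_j\|\tilde y_{j+1}-\tilde y_j\|^2\le\|y_n-w\|^2-\|\tilde y_{n'}-w\|^2\le\sum_j\Delta_j(y_j,w)+O(\eta).$$

The $\tilde y_j$ form a chain of type (P) with at most $m-2$ colors. For $m=3$ only its first step can be nonzero. For $m\ge4$ use Lemma 2.2. Thus $K$ is a displacement bound, and Theorem 3.1 applies. ∎

**Corollary 5.2.** *Let $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, and let $(\ell_n)$ be a waiting bound. For three operators as in Theorem 4.1, or four projections as in Theorem 5.1, the condition*

$$\alpha_n\ell_n\log\ell_n\to0$$

*implies $x_n\to P_Su$.*

*Proof.* In both cases $K=K_1$. Use Proposition 3.4. ∎

The other entries of the table in Section 1 follow from Proposition 3.4 in the same way.

## 6. OPTIMALITY OF THE LOGARITHM

**Theorem 6.1.** *Let $\alpha_n=(n+1)^{-\theta}$ with $0<\theta\le1$, and let $(\ell_n)$ be a nondecreasing sequence of integers, $\ell_n\ge4$, such that*

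$$\limsup_n\alpha_n\ell_n\log\ell_n=\infty.$$

*In a separable Hilbert space there exist*

(a) *three proximal mappings of continuous convex functions with a common minimizer, and*

(b) *four projections onto closed convex cones,*

*and in each case an anchor $u$ and an order of application with waiting bound $(\ell_n)$, such that* (1.1) *does not converge strongly for any $x_1$.*

The proof constructs closed approximate orbits. Their shape is given by the following lemma.

**Lemma 6.2.** *There are a separable Hilbert space $X$, a vector $p\ne0$ in $X$, and uniformly bounded closed oriented polygons $\Gamma_1,\Gamma_2,\dots$ in $X$, with edges colored cyclically by $1,2,3$, that have the following properties. List the edges polygon by polygon, in the order of traversal.*

(1) *If an edge with vector $d$ precedes an edge of the same color containing $y$, then $\langle d,y\rangle\ge0$.*

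(2) *The initial and terminal points of the last edge of $\Gamma_k$ converge weakly to $0$ and $p$, respectively.*

*Proof.* All indices below are at least a sufficiently large integer $j_0$.

*Step 1: a weakly null sequence.* Let $\psi\in L^2(\mathbb R)$ be the even tent function of norm one whose support has length $\log1.1$. The function $\phi(t)=\langle\psi,\psi(\cdot-t)\rangle$ is even, nonnegative, and nonincreasing on $[0,\infty)$. It vanishes for $t\ge\log1.1$, and $\phi(t)=1-O(t^2)$. Put

$$\varepsilon_j=j^{-3/2},\qquad\rho_{j_0}=1,\qquad\rho_{j+1}=(1+4\varepsilon_j)\rho_j,\qquad M_j=16^{j^2},$$

$$g_j=\Big(\rho_j\psi(\cdot-\log j),\ j^{-1}8^{-j^2}\mathbf 1_{[0,\,64^{j^2}]}\Big)\in L^2(\mathbb R)\oplus L^2(\mathbb R).$$

Then $\rho_j\le1.1$, $g_j\rightharpoonup0$, and for $l\ge j$,

$$\langle g_j,g_l\rangle=\rho_j\rho_l\,\phi(\log(l/j))+(jl)^{-1}8^{j^2-l^2}.\tag{6.1}$$

These products lie in $[0,2]$, and they are at least $1$ for $l=j,j+1$.

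Let $V_j=(1-\varepsilon_j)g_{j+1}-(1+\varepsilon_j)g_j$. Since $(1-\varepsilon_j)(1+4\varepsilon_j)-(1+\varepsilon_j)=2\varepsilon_j-4\varepsilon_j^2$, formula (6.1) gives, for $l=j,j+1$,

$$\langle V_j,g_l\rangle\ge2\varepsilon_j-O(j^{-2})\ge\varepsilon_j.\tag{6.2}$$

For $l>j$, the first component contributes a nonnegative amount to $\langle V_j,g_l\rangle$, by monotonicity of $\phi$. The second contributes at least $\frac12l^{-2}8^{(j+1)^2-l^2}$. Since

$$3\big((j+1)^2-(l+1)^2\big)+4(l^2-j^2)=(l-j)(l+j-6)\ge l,$$

we obtain

$$\min\{\langle V_j,g_l\rangle,\langle V_j,g_{l+1}\rangle\}\ge30M_j/M_l\qquad(l>j).\tag{6.3}$$

*Step 2: blocks.* We use a block $j$ for each $j\ge j_0$, and a block $k^*$ for each $k\in\{2j_0,4j_0,8j_0,\dots\}$. Set

$$g_j^-=g_j,\quad g_j^+=g_{j+1};\qquad g^-_{k^*}=2g_k,\quad g^+_{k^*}=g_k,\quad\varepsilon_{k^*}=\varepsilon_k,\quad M_{k^*}=32^{k^2}.$$

For every block $\sigma$, put

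$$V_\sigma=(1-\varepsilon_\sigma)g^+_\sigma-(1+\varepsilon_\sigma)g^-_\sigma,\qquad\delta_\sigma^2=\frac{\varepsilon_\sigma}{4M_\sigma}.$$

In particular $V_{k^*}=-(1+3\varepsilon_k)g_k$. With $G(k,j)=\sup_{l\ge j}\langle g_k,g_l\rangle$, define an antisymmetric function $\omega$ on pairs of blocks by

$$\omega(l,j)=\frac{12}{M_l}\ \ (l>j),\qquad\omega(k^*,j)=\frac{6G(k,j)}{M_{k^*}},\qquad\omega(k^*,l^*)=\frac{6G(k,l)}{M_{k^*}}\ \ (l>k).$$

Let $B(\sigma,\tau)=\omega(\sigma,\tau)/(\delta_\sigma\delta_\tau)$. By (6.1), $G(k,j)\le8^{k^2-j^2}$ when $j>1.1k$. Therefore, with absolute constants,

$$\begin{aligned}B(l,j)^2&\lesssim l^3\,16^{-l}&&(l>j),\\B(k^*,j)^2&\lesssim k^3\,2^{-0.16k^2}&&(j\le1.1k),\\B(k^*,j)^2&\lesssim j^3\,2^{k^2-2j^2}&&(j>1.1k),\\B(k^*,l^*)^2&\lesssim l^3\,2^{k^2-l^2}&&(l\ge2k).\end{aligned}$$

For large $j_0$ the sum of all $B(\sigma,\tau)^2$ is at most one. Hence $\langle B\mathbf e_\sigma,\mathbf e_\tau\rangle=B(\sigma,\tau)$ defines a contraction on the space $\ell^2$ over the blocks, with standard basis $(\mathbf e_\sigma)$. In a new orthogonal summand $\ell^2\oplus\ell^2$, put

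$$b_\sigma=\delta_\sigma(\mathbf e_\sigma,0),\qquad b'_\sigma=\delta_\sigma\big(B\mathbf e_\sigma,(I-B^*B)^{1/2}\mathbf e_\sigma\big).$$

Each of the families $(b_\sigma)$ and $(b'_\sigma)$ is orthogonal, with norms $\delta_\sigma$, and $\langle b'_\sigma,b_\tau\rangle=\omega(\sigma,\tau)$.

To *run* block $\sigma$ is to traverse, $M_\sigma$ times in succession, three edges of colors $1,2,3$ with vectors

$$d^1_\sigma=\frac{\varepsilon_\sigma g_\sigma^-}{M_\sigma}+b_\sigma,\qquad d^2_\sigma=\frac{V_\sigma}{M_\sigma}+b'_\sigma-b_\sigma,\qquad d^3_\sigma=\frac{\varepsilon_\sigma g_\sigma^+}{M_\sigma}-b'_\sigma.$$

The total displacement is $g^+_\sigma-g^-_\sigma$.

For $k\in\{2j_0,4j_0,\dots\}$, define $\Gamma_k$ as follows. Start at $g_k$ and run the blocks $j_0,\dots,k-1,k^*$, but replace the very first edge vector by $p=g_{j_0}+d^1_{j_0}$. Call this edge the *long edge*. The polygon reaches $2g_k$ at the end of block $k-1$ and closes at $g_k$.

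*Step 3: the inequalities.* A point $y$ in block $\tau$ of $\Gamma_{k'}$ has the form

$$g+sb_\tau,\qquad g+(1-s)b_\tau+sb'_\tau,\qquad g+sb'_\tau$$

on edges of colors $1,2,3$, respectively, where $0\le s\le1$. Here $g$ is a nonnegative combination of the $g_j$ with coefficient sum at most $3$. More precisely:

- if $\tau=l$ and $y$ is not on the long edge, then $g=g_{k'}+\lambda g_l+\lambda'g_{l+1}$, with $\lambda,\lambda'\ge0$ and $\lambda+\lambda'\ge\frac12$;
- if $\tau=k'^*$, then $g=\lambda g_{k'}$ with $\lambda\ge\frac12$.

Let $d$ be the vector of an edge of the same color in block $\sigma$ of $\Gamma_k$, where $k\le k'$.

For color 1, including the long edge, all terms of $\langle d,y\rangle$ are nonnegative. For color 3 the same is true when $\sigma\ne\tau$. When $\sigma=\tau$ we have $\langle d,y\rangle\ge\varepsilon_\sigma/(2M_\sigma)-\delta_\sigma^2>0$.

For color 2, antisymmetry gives

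$$\langle d,y\rangle=\frac{\langle V_\sigma,g\rangle}{M_\sigma}+\omega(\sigma,\tau)\quad(\sigma\ne\tau),\qquad\langle d,y\rangle\ge\frac{\langle V_\sigma,g\rangle}{M_\sigma}-\delta_\sigma^2\quad(\sigma=\tau).$$

In all cases $|\langle V_\sigma,g\rangle|\le12$. The possibilities are these.

- If $\sigma=j$ and $\tau=l<j$, then $\omega(j,l)=12/M_j$, so $\langle d,y\rangle\ge0$.
- If $\sigma=\tau=j$, then (6.2) and (6.3) give $\langle V_j,g\rangle\ge\varepsilon_j/2$, so $\langle d,y\rangle\ge0$.
- If $\sigma=j$ and $\tau$ is $l$ or $l^*$ with $l>j$, then (6.3) gives $\langle V_j,g\rangle/M_j\ge15/M_l$. Since $\omega(\sigma,\tau)\ge-12/M_l$, again $\langle d,y\rangle\ge0$.
- If $\sigma=k^*$ and $\tau\ne\sigma$ is $l$ or $l^*$, then $g$ involves only indices at least $l$. Hence $\langle V_\sigma,g\rangle\ge-6G(k,l)$, and $\langle d,y\rangle\ge0$.
- If $\sigma=\tau=k^*$, then $\langle d,y\rangle\ge-13/M_{k^*}$.

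To repair the last case, adjoin new orthonormal vectors $h_k$ and give $\Gamma_k$ a coordinate along $h_k$. Let this coordinate equal $1$ at the end of the long edge. Let it increase by $13/M_{k^*}$ along each edge of color 2 in block $k^*$, return from $14$ to $1$ along the long edge, and be constant on all other edges.

This adds at least $13/M_{k^*}$ to $\langle d,y\rangle$ in the last case. It decreases $\langle d,y\rangle$ only when $d$ belongs to a long edge and $y$ lies on the same polygon. List each polygon with its long edge last, and (1) follows. The long edge now runs from $g_k+14h_k$ to $g_k+p+h_k$, which proves (2). Finally, renumber the polygons. ∎

We next turn the edges into orbits. The use of a convex function that decreases exponentially along a spherical curve comes from Hundal's example [10]. The relation between that example and proximal mappings is due to Bauschke, Matoušková and Reich [5].

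*Proof of Theorem 6.1.* Implicit constants are independent of the polygon, the edge and the parameters $\mu_k$ introduced below.

*Step 1: lifting to a sphere.* Give each vertex occurrence of each polygon its own unit vector, all these vectors being orthogonal to one another and to $X$. Let $H$ be the resulting space. For an edge with affine parametrization $\zeta:[0,1]\to X$ and vertex vectors $\xi_-,\xi_+$, put

$$\xi(t)=\cos\tfrac{\pi t}2\,\xi_-+\sin\tfrac{\pi t}2\,\xi_+,\qquad r(t)=\sqrt{R^2-\|\zeta(t)\|^2},\qquad\gamma=\zeta+r\xi.$$

Each polygon lifts to a closed curve on the sphere of radius $R$. The derivative of $\gamma-R\xi$ is bounded uniformly for large $R$. Thus, for $s\ge t$,

$$\langle\gamma'(t),\gamma(s)\rangle=\langle\gamma'(t),\gamma(s)-\gamma(t)\rangle=\tfrac\pi2R^2\sin\tfrac{\pi(s-t)}2+O(R)(s-t).$$

Fix $R$ so large that this is at least $R^2(s-t)$ and $r\ge1$. Then $r\asymp1$ and $\|\gamma'\|\asymp1$, while $r'$, $r''$ and $\gamma''$ are bounded. Consequently the function

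$$\Phi(t,s)=\frac{r(t)\langle\gamma'(t),\gamma(s)\rangle}{r(s)\|\gamma'(t)\|^2}$$

satisfies $\Phi(t,s)=(s-t)+O((s-t)^2)$, and $\Phi(t,s)\ge c(s-t)$ for $s\ge t$, with a fixed $c>0$. For all sufficiently large $\mu$ it follows that

$$1-\mu\Phi(t,s)\le e^{-\mu(s-t)}\qquad(0\le s,t\le1).\tag{6.4}$$

Indeed, the left side is negative if $\mu(s-t)>1/c$. Otherwise Taylor's formula gives

$$e^{-\mu(s-t)}\ge1-\mu(s-t)+\tfrac12e^{-1/c}\mu^2(s-t)^2,$$

which suffices for large $\mu$.

*Step 2: the operators.* Let $P_k$ be the number of edges of $\Gamma_k$. In Step 4 we shall choose large numbers $\mu_k$ with $\mu_{k+1}\ge(2P_k+1)\mu_k$. On the $j$th edge of $\Gamma_k$, put $\mu=\mu_k$, $\eta=e^{-2j\mu}$, and

$$\chi(t)=\eta e^{-\mu t}r(t),\qquad v(t)=\eta e^{-\mu t}\Big(\xi(t)-\mu r(t)\frac{\gamma'(t)}{\|\gamma'(t)\|^2}\Big).$$

Then $\langle v(t),\gamma(t)\rangle=\chi(t)$. We claim that for any two edges of the same color, the second marked by a tilde,

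$$\langle v(t),\tilde\gamma(s)\rangle\le\tilde\chi(s).\tag{6.5}$$

If the edges coincide, the left side is at most $\eta e^{-\mu t}r(s)(1-\mu\Phi(t,s))$, and (6.4) applies.

Distinct edges of the same color have orthogonal vertex vectors. If the first edge precedes the second, then $\langle\xi(t),\tilde\gamma(s)\rangle=0$ and $\langle\gamma'(t),\tilde\gamma(s)\rangle=\langle\zeta',\tilde\zeta(s)\rangle\ge0$ by Lemma 6.2(1). So the left side of (6.5) is nonpositive.

If the first edge comes later, the left side is $O(\mu\eta)$, hence at most $e^\mu\eta$. The choice of parameters gives $e^\mu\eta\le\tilde\eta e^{-\tilde\mu}\le\tilde\chi(s)$. This proves (6.5).

For $i=1,2,3$, define

$$f_i(x)=\max\Big\{0,\ \sup\langle v(t),x\rangle\Big\},$$

the supremum being over all edges of color $i$ and all $t\in[0,1]$. These functions are Lipschitz and sublinear. By (6.5), on an edge of color $i$ we have $f_i(\gamma)=\chi$ and $v\in\partial f_i(\gamma)$. Therefore

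$$\operatorname{prox}_{f_i^2/2}(\gamma+\chi v)=\gamma,\qquad P_{\operatorname{epi}f_i}(\gamma+\chi v,0)=(\gamma,\chi).\tag{6.6}$$

For (a), use the three functions $f_i^2/2$. For (b), use the cones $H\times\{0\}$ and $\operatorname{epi}f_i$ in $H\times\mathbb R$. Identifying $H$ with $H\times\{0\}$, we have in both cases $S=\{x:f_1(x)=f_2(x)=f_3(x)=0\}$.

Take $u=p$. Then $u\notin S$. Otherwise $\langle v(t),p\rangle\le0$, and hence $\langle\zeta',p\rangle\ge0$, on every edge. But the edge vectors of $\Gamma_k$ sum to zero, and the last one has positive inner product with $p$ for large $k$.

*Step 3: closed approximate orbits.* On each edge put

$$\vartheta(t)=\mu\eta^2e^{-2\mu t}\,\frac{r(t)^2}{\|\gamma'(t)\|^2}.$$

Then $\chi v=-\vartheta\gamma'+O(\vartheta/\mu)$ and $\max\vartheta\lesssim\mu e^{-4\mu}$.

Starting from $t=1$, iterate $t\mapsto t-\vartheta(t)$ as long as the result is nonnegative. List the nodes as $t_0<\dots<t_N=1$. Taylor's formula gives

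$$\|\gamma(t_{j-1})-(\gamma+\chi v)(t_j)\|\lesssim\vartheta(t_j)\big(\vartheta(t_j)+\mu^{-1}\big).$$

Replace $t_0$ by $0$, at an additional cost $O(\max\vartheta)$. Since $\sum_{j\geq1}\vartheta(t_j)\le1$, the total error on the edge is $O(1/\mu)$.

By (6.6) and nonexpansiveness, the points $\gamma(t_j)$ on all edges of $\Gamma_k$ form a closed sequence $(y_n)$. Over one period it satisfies

$$\sum_n\|T_ny_n-y_{n+1}\|\lesssim P_k/\mu_k,\tag{6.7}$$

where $T_n$ is the proximal mapping belonging to the current color. In case (b), split each step into two, passing through $(\gamma(t_j),\chi(t_j))$ and then $(\gamma(t_j),0)$. The estimate (6.7) still holds.

The function $\vartheta$ varies by a bounded factor on intervals of length $1/\mu$. Hence an edge has $O(\mu^{-2}\eta^{-2}e^{2\mu t})$ nodes in $[0,t]$, and $N\asymp\mu^{-2}\eta^{-2}e^{2\mu}$. So the period $\Lambda_k$ satisfies

$$\Lambda_k\asymp\mu_k^{-2}e^{(4P_k+2)\mu_k}.\tag{6.8}$$

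Moreover, for fixed $0<\varepsilon<1$, all but a proportion $O(e^{-2\varepsilon\mu_k})$ of the steps lie on the part $t>1-\varepsilon$ of the last edge. The vertex vectors tend weakly to zero, and $\chi\to0$ uniformly as $k\to\infty$. By Lemma 6.2(2), for every fixed vector $a$,

$$\frac1{\Lambda_k}\sum_{\text{one period}}|\langle a,y_n-u\rangle|\to0.\tag{6.9}$$

*Step 4: the order.* Choose indices $n_k^*$ inductively, and write $\alpha^*=\alpha_{n_k^*}$ and $\ell^*=\min\{\ell_{n_k^*},1/\alpha^*\}$. By hypothesis, $n_k^*$ and $\ell^*$ can be taken arbitrarily large with

$$\alpha^*\ell^*\log\ell^*\ge kP_k^2.$$

Choose $\mu_k\ge1$ so that the right side of (6.8) is a small fixed multiple of $\ell^*$. If $n_k^*$ is large enough, the requirements of Step 2 hold, and

$$\ell^*\lesssim\Lambda_k\le\ell^*-8,\qquad\log\ell^*\lesssim P_k\mu_k.$$

Let $J_k$ be the interval that starts at $n_k^*+4$ and consists of the least number of whole periods with total length at least $1/\alpha^*$. Require $n_{k+1}^*>\max J_k+4$. On $J_k$, apply the operators periodically as in Step 3. Between these intervals, apply them cyclically.

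This order has waiting bound $(\ell_n)$. Indeed, if $n_k^*\le n\le\max J_k$, then $\ell_n\ge\Lambda_k+8$, so $[n,n+\ell_n)$ contains either $\Lambda_k$ consecutive steps of $J_k$ or four consecutive cyclic steps. For every other $n$, the interval $[n,n+4)$ consists of cyclic steps.

We have $|J_k|\le2/\alpha^*$ and $\alpha^*/4\le\alpha_n\le\alpha^*$ on $J_k$. Thus $A_k=\sum_{n\in J_k}\alpha_n$ lies in $[\frac14,2]$. By (6.7),

$$\sum_{n\in J_k}\|T_ny_n-y_{n+1}\|\lesssim\frac1{\alpha^*\Lambda_k}\cdot\frac{P_k}{\mu_k}\lesssim\frac{P_k^2}{\alpha^*\ell^*\log\ell^*}\to0.\tag{6.10}$$

*Step 5: divergence.* Suppose $x_n\to z$. Then $T_nx_n\to z$. Each operator is continuous and is used infinitely often, so $z\in S$. For $n\in J_k$, boundedness and nonexpansiveness give

$$\begin{aligned}\|x_{n+1}-y_{n+1}\|^2\le{}&\|x_n-y_n\|^2+O(\|T_ny_n-y_{n+1}\|)\\&+2\alpha_n\langle u-z,z-y_{n+1}\rangle+o(\alpha_n).\end{aligned}$$

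Sum over $J_k$. The sequence $(y_n)$ returns to its starting point and $x_n\to z$, so the two end terms differ by $o(1)$. By (6.9) and (6.10),

$$0\le-2A_k\|u-z\|^2+o(1).$$

Hence $u=z\in S$, a contradiction. ∎
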